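\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\subheader}[1]{\medskip\noindent\textit{#1}.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\spn}{span}

\title{\bf Identifiability of Heterogeneous Domain Latent Class Models\\
with Nearly the Fewest Possible Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Domain Latent Class Model (DLCM), every class has its own unknown partition of the items into independent domains. The identifiability theorem of Bowers and Culpepper needs three groups of items that are independent in all classes at once, and it admits at most $\sqrt{N/2}$ classes, where $N$ is the number of response patterns. For domains of bounded size we remove the first requirement and raise the number of classes to $N/(\log N)^{O(1)}$, which is optimal apart from the power of the logarithm. Thus $\log_q C+\Theta(\log\log C)$ items with $q$ categories are necessary and sufficient to generically identify $C$ classes together with their domains. We also show that the earlier theorem fails as stated when the domains are unknown, and we give a corrected version for domains of any size.
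\end{abstract}

\noindent{\it Keywords:} Latent Class Model, Generic Identifiability, Local Dependence, Tensor Decomposition

\section{Introduction}

\subsection{Problem Statement}

Consider a survey of $J$ items, where item $j$ has $Q_j\ge2$ categories. The joint distribution of the responses is a table with $N=\prod_jQ_j$ cells. A traditional latent class model writes this table as a mixture of $C$ tables with independent items. The DLCM of \citet{BC} allows local dependence. Class $c$ has a partition $\sigma_c$ of the items into domains, and only distinct domains are independent:
\begin{equation}\label{eq:model}
P=\sum_{c=0}^{C-1}\pi_c\bigotimes_{B\in\sigma_c}\theta_{cB}.
\end{equation}
Here $\pi_c$ is the proportion of class $c$, and $\theta_{cB}$ is the joint distribution of the items of $B$ in that class. The list $\Delta=(\sigma_c)_c$ is the domain structure. It is called homogeneous if all the partitions agree, and heterogeneous otherwise.

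We ask when $P$ determines $(\pi,\theta,\Delta)$. There are two difficulties. Domains of different classes can overlap in chains, so the terms of \eqref{eq:model} need not factor over any common grouping of the items. Moreover $\Delta$ is unknown, so the true parameters must be distinguished from those of competing structures. A competitor may have many more free parameters than the truth, and its parameters cannot be assumed generic.

\subsection{Contribution to Past Work}

Earlier results follow three approaches. The first rests on the uniqueness theorem of \citet{Kruskal}. With it, \citet{AMR} show that $2\lceil\log_qC\rceil+1$ items with $q$ categories generically identify a traditional model. \citet{MBVa,MBVb} adapt the argument to dependent blocks under constraints on the blocks. The work closest to ours is Theorem~1 of \citet{BC}. It assumes that every allowed structure has a tripartition $J_0,J_1,J_2$ of the items that cuts no domain of any class and satisfies
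\begin{equation}\label{eq:kruskal}
\sum_{i=0}^2\min(\kappa_i,C)\ge2C+2,\qquad \kappa_i:=\prod_{j\in J_i}Q_j .
\end{equation}
This forces $C\le\sqrt{N/2}$, as one sees by applying twice the inequality $uv\ge C(u+v-C)$ for $u,v\le C$. The extension of Kruskal's theorem by \citet{LP} also needs the terms of both decompositions to factor over one partition.

The second approach uses secant varieties and treats a known structure. Suppose that all classes share one known partition, with $e$ free parameters per class. Using a criterion of \citet{MM}, \citet[Theorem~4.8]{TBC23} obtain generic identifiability for $C+1\le N/(e+1)-(e+1)$. In that case their bound is better than ours. For a known heterogeneous structure, \citet[Corollary~3.4]{TBC25} implies that the generic fiber is finite in a similar range. Neither result excludes a competitor with a different structure.

The third approach is through estimation. \citet{LG} recover an unknown partition in a high-dimensional Gaussian copula model. Their partition is shared by all classes, and the classes must be well separated.

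This paper makes three contributions. First, for domains of bounded size we prove generic identifiability with no relation imposed between the partitions of different classes, or between the true and competing structures. Second, we do so for a number of classes within a power of $J$ of the parameter count. This asymptotically halves the number of items required by \eqref{eq:kruskal}. Third, we show that \eqref{eq:kruskal} does not by itself identify an unknown structure, and we give a slightly stronger tripartition condition that does.

Section~\ref{sec:notation} sets up notation. Section~\ref{sec:ident} states the results and outlines the method, and Section~\ref{sec:concl} discusses what remains open. The counterexample is in Appendix~\ref{app:example} and the proofs are in Appendix~\ref{app:ident}.

\section{Domain Notation}\label{sec:notation}

Items are indexed by $\Z_J=\{0,\dots,J-1\}$. For $A\subseteq\Z_J$ let $N_A=\prod_{j\in A}Q_j$ be the number of response patterns on $A$, and let $A^c=\Z_J\setminus A$. A class with partition $\sigma$ has
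\[
e(\sigma)=\sum_{B\in\sigma}(N_B-1)\ \ge J
\]
free parameters.

\begin{definition}
Let $R\ge2$ be an integer and $\lambda\ge1$ a real number. A collection $\cS$ of partitions of $\Z_J$ is \emph{$(R,\lambda)$-bounded} if $N_B\le R$ for all $B\in\sigma\in\cS$, and $e(\sigma)\le\lambda\, e(\sigma')$ for all $\sigma,\sigma'\in\cS$.
\end{definition}

The first condition corresponds to the $\mathsf{MaxItems}$ restriction in the prior of \citet{BC}. It implies the second with $\lambda=R-1$, so $\lambda$ serves only to sharpen our bound.

\begin{example}\label{ex:pairs}
Take an even number of binary items. The collection of all partitions into singletons and pairs is $(4,3/2)$-bounded. Suppose that one class has domains $\{0,1\},\{2,3\},\dots$ and another has domains $\{0\},\{1,2\},\{3,4\},\dots,\{J-1\}$. Every split of the items cuts a domain of one of these two classes. Hence the tripartition condition fails, however large $J$ is.
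\end{example}

\subsection{Pattern Probabilities}

Let $V_A=\bigotimes_{j\in A}\R^{Q_j}$ be the space of real tables on $A$, with $V_\emptyset=\R$ and $V=V_{\Z_J}$. Tensor factors are always arranged in the order of the items. The marginal on $A$ of a probability table $x$ is written $x_A$.

A \emph{component} is a probability table $x=\bigotimes_{B\in\sigma}x_B$ together with its partition $\sigma$. Its \emph{free parameters} are the entries of the vectors $x_B$, omitting in each the entry of the all-zero pattern. There are $e(x):=e(\sigma)$ of them. A family of components is \emph{generic} if all their free parameters, taken together, are algebraically independent over $\Q$. There are countably many polynomials over $\Q$, so for given partitions almost every family is generic.

As in \citet{BC}, $x_B$ is \emph{Kronecker inseparable} if it is not the product of its marginals on two nonempty sets that partition $B$. Let $\Theta(\cS,C)$ be the set of parameters $\omega=(\pi,\theta,\Delta)$ with $C$ classes in which every $\sigma_c$ belongs to $\cS$, every $\pi_c$ is positive, and every $\theta_{cB}$ is Kronecker inseparable. Each class may use any partition in $\cS$, whatever the other classes use.

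\section{Identifiability}\label{sec:ident}

We use the notion of identifiability of \citet{BC}.

\begin{definition}
A parameter $\omega$ has a \emph{unique distribution} if every allowed parameter with the same table \eqref{eq:model} agrees with $\omega$ up to relabeling of the classes. A model is \emph{generically identifiable} if, for each allowed structure $\Delta$, Lebesgue almost every $(\pi,\theta)$ gives a parameter with a unique distribution.
\end{definition}

Only the true parameter is generic in this definition. The competitor ranges over all allowed structures and all their parameters.

\begin{theorem}[Identifiability]\label{thm:main}
For every $R\ge2$ and $\lambda\ge1$ there is a constant $\eta=\eta(R,\lambda)>0$ with the following property. If $\cS$ is $(R,\lambda)$-bounded and
\begin{equation}\label{eq:main}
C\le\eta\,\frac{N}{J^{k}},\qquad k:=\lfloor\lambda\rfloor+1,
\end{equation}
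then the DLCM with parameter space $\Theta(\cS,C)$ is generically identifiable. More precisely, let $\omega\in\Theta(\cS,C)$ have generic components, and let $\omega'\in\Theta(\cS,C')$ with $C'\le C$ give the same distribution. Then $C'=C$, and $\omega'=\omega$ up to relabeling.

Conversely, for any nonempty $\cS$, generic identifiability on $\Theta(\cS,C)$ requires $C\le N/(J+1)$.
\end{theorem}

The sufficient condition remains valid if fewer structures are allowed, for instance only homogeneous ones. In the setting of Example~\ref{ex:pairs}, the condition $C\le\eta2^J/J^2$ is sufficient and $C\le2^J/(J+1)$ is necessary. In general we obtain the required survey length up to the constant in the second-order term.

\begin{corollary}\label{cor:items}
Fix $q\ge2$ and $m\ge1$. Let all items have $q$ categories, and allow every structure whose domains have at most $m$ items. The least number $J^*(C)$ of items for which the model with $C$ classes is generically identifiable satisfies, as $C\to\infty$,
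\[
\log_qC+\log_q\log_qC\ \le\ J^*(C)\ \le\ \log_qC+k\log_q\log_qC+O(1),
\qquad k=\Big\lfloor\frac{q^m-1}{m(q-1)}\Big\rfloor+1 .
\]
\end{corollary}

Theorem~1 of \citet{BC} places no bound on the size of a domain. It is valid for a single known structure, which is the case covered by the Kruskal argument in their appendix. For unknown structures, Example~\ref{ex:counter} contradicts it with two classes and any $J\ge4$. (We refer throughout to the arXiv text.) The following version is correct.

\begin{proposition}\label{prop:repair}
Let $C\ge2$. Suppose that every allowed structure has a tripartition into nonempty sets $J_0,J_1,J_2$ that cuts no domain and satisfies $\kappa_0,\kappa_1\ge C+1$. Then the DLCM with positive class proportions and Kronecker inseparable domains is generically identifiable.
\end{proposition}

The proof of Theorem~\ref{thm:main} does not use Kruskal's theorem. We equate two mixtures and differentiate the equation $k+1$ times. For a given true class, the directions are chosen so that every other term, with a bounded number of exceptions, is constant in at least one direction. Such a term contributes only to a space of dimension $O(J^k)$. The chosen class contributes a space of dimension of order $J^{k+1}$, unless it is a linear combination of the exceptional terms. Adding these contributions over many classes shows that some true class lies in the span of the competing classes. An exchange argument then matches all the classes.

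Several ingredients come from elsewhere. Eliminating the terms of a functional equation by differentiation is Abel's method from web geometry \citep{PP}. Counting dimensions of spaces of derivatives is a lower bound technique of \citet{NW}. To choose the directions we combine the junta theorem of \citet{Friedgut} with the Margulis--Russo formula, as \citet{DS} do.

\section{Conclusion}\label{sec:concl}

Unknown, class-specific dependence within domains of bounded size costs only $O(\log\log C)$ items beyond what parameter counting requires of a traditional model. No independence needs to be shared between classes.

Theorem~\ref{thm:main} is an asymptotic result. Our proof gives an extremely small $\eta$, so it does not certify a survey of ordinary length. Proposition~\ref{prop:repair} applies at all sizes, but it needs a tripartition. We do not know whether the exponent $k$ in \eqref{eq:main} can be lowered to $1$, or how fast the domains may grow with $J$.

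\appendix

\section{Motivating Example}\label{app:example}

\begin{example}\label{ex:counter}
Take $C=2$ and $J\ge4$ binary items. Allow two homogeneous structures:
\[
\Delta:\ \{0,1\},\{2\},\dots,\{J-1\},\qquad\qquad
\Delta':\ \{0\},\{1\},\{2,\dots,J-1\}.
\]
Each has at least three domains, so each satisfies \eqref{eq:kruskal}. Under $\Delta$,
\[
P=\pi_0M_0\otimes u_0+\pi_1M_1\otimes u_1,
\]
where $M_c$ is a $2\times2$ probability table and $u_c$ is a product distribution on the other items.

Choose a base point with $M_c=a_ca_c^\top$, where $a_0=(1/3,2/3)^\top$ and $a_1=(2/3,1/3)^\top$. Let $\pi,u_0,u_1$ be positive, with $u_0$ and $u_1$ having different marginals on each item. Put $M(t)=(1-t)M_0+tM_1$. At the base point, $\det M(t)=t(1-t)/9$.

Now take any parameter close to the base point with $\det M_0\det M_1\ne0$. These parameters form a nonempty open set, and their domains are Kronecker inseparable. The quadratic $\det M(t)$ has real roots $t_0$ near $0$ and $t_1$ near $1$, and neither root equals $0$ or $1$. Each $M(t_h)$ is a positive probability table of rank one, so it makes items $0$ and $1$ independent. Since $M(t)$ is affine in $t$,
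\[
M_c=w_{c0}M(t_0)+w_{c1}M(t_1),\qquad
w_{c0}=\frac{t_1-c}{t_1-t_0},\quad w_{c1}=\frac{c-t_0}{t_1-t_0}.
\]
Therefore
\[
P=M(t_0)\otimes v_0+M(t_1)\otimes v_1,\qquad v_h:=\pi_0w_{0h}u_0+\pi_1w_{1h}u_1 .
\]
The table $v_h$ is close to $\pi_hu_h$, so it is positive. All $w_{ch}$ are nonzero, so $v_h$ has rank two across every split of $\{2,\dots,J-1\}$. After normalization it is thus Kronecker inseparable. We have written $P$ with structure $\Delta'$ for an open set of parameters of $\Delta$, and generic identifiability fails.
\end{example}

The step of \citet{BC} that breaks down is the claim, in their appendix, that distinct structures always give distinct distributions. Inseparability shows this for the distribution within one class, but not for the mixture.

\section{Identifiability}\label{app:ident}

In Sections~\ref{app:der}--\ref{app:key}, every domain has at most $R$ patterns, and hence at most $m:=\lfloor\log_2R\rfloor$ items. In particular $N_A\le R^{|A|}$ for every set $A$ of items. Spans and dimensions are over $\R$.

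\subsection{Derivations}\label{app:der}

Derivations let us differentiate an identity between two mixtures without choosing the competitor as a function of the truth. A \emph{derivation} is an additive map $\partial:\R\to\R$ with $\partial(ab)=a\,\partial b+b\,\partial a$. It acts on tables entry by entry. We use the following standard facts about the real vector space $\Omega=\Omega_{\R/\Q}$ of K\"ahler differentials and the universal derivation $d:\R\to\Omega$ \citep[Chapter~16, in particular Proposition~16.2 and Theorem~16.14]{Eis}.
\begin{itemize}
\item The derivations are exactly the maps $f\circ d$, where $f$ is a linear functional on $\Omega$.
\item Real numbers $t_1,\dots,t_u$ are algebraically independent over $\Q(z_1,\dots,z_v)$ if and only if $dt_1,\dots,dt_u$ are linearly independent modulo $\spn(dz_1,\dots,dz_v)$.
\end{itemize}
For a component $x$, let $U(x)\subseteq\Omega$ be spanned by the differentials of its free parameters. Then $\dim U(x)\le e(x)\le RJ$. For a generic family, $\dim U(x)=e(x)$ for each member, and the sum of these spaces is direct. A derivation \emph{fixes} $x$ if it vanishes on the free parameters of $x$.

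Let $t_1,\dots,t_{e(x)}$ be the free parameters of $x$. If $t_i$ belongs to the domain $B$, let $\xi_i\in V_B$ be the indicator of its pattern minus the indicator of the all-zero pattern. These vectors and $x_B$ form a basis of $V_B$, and $\partial x_B=\sum_i(\partial t_i)\xi_i$, where the sum is over the free parameters of $B$.

Regard the $\xi_i$ also as variables, and call a monomial \emph{admissible} if it has degree at most one in the variables of each domain. An admissible monomial represents a table, namely the tensor product of its $\xi_i$ and of the $x_B$ for all remaining domains. These tables form a basis of $V$. For a polynomial $f$, let $[f]$ be the table obtained by deleting the inadmissible monomials. Define the osculating space
\begin{equation}\label{eq:osc}
O_r(x)=\sum_{\mathcal A\subseteq\sigma,\ |\mathcal A|\le r}\ \bigotimes_{B\in\mathcal A}V_B\otimes\bigotimes_{B\in\sigma\setminus\mathcal A}x_B .
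\end{equation}
The admissible monomials of degree at most $r$ are a basis of $O_r(x)$, so
\begin{equation}\label{eq:oscdim}
\dim O_r(x)\le(1+e(x))^r\le(RJ)^r .
\end{equation}
The same notation applies to the marginal of $x$ on any union of its domains.

\begin{lemma}\label{lem:leibniz}
Let $A$ be a union of domains of a component $x$. Let $\partial_0,\dots,\partial_k$ be derivations, and put $\ell_l=\sum_i(\partial_lt_i)\xi_i$, summed over the free parameters of the domains outside $A$. For every $\beta\in\R$,
\[
\partial_0\cdots\partial_k(\beta x)\ \in\ \beta\,x_A\otimes[\ell_0\cdots\ell_k]+V_A\otimes O_k(x_{A^c}).
\]
In particular $\partial_0\cdots\partial_k(\beta x)$ lies in $O_{k+1}(x)$, and it lies in $O_k(x)$ if some $\partial_l$ fixes $x$.
\end{lemma}

\begin{proof}
The product rule gives one term for each way of assigning the derivations to the factors $\beta$ and $x_B$. Derivations assigned to the same factor act in their original order, so they need not commute. The assignments to $k+1$ distinct domains outside $A$ sum to $\beta\,x_A\otimes[\ell_0\cdots\ell_k]$. Every other assignment alters at most $k$ domains outside $A$. For the last sentence take $A=\emptyset$, and note that $\ell_l=0$ if $\partial_l$ fixes $x$.
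\end{proof}

The next lemma says that a generic osculating space has little overlap with a given small space. Like the stationarity lemma of \citet{TBC23}, it rests on the irreducibility of a group action.

\begin{lemma}\label{lem:overlap}
Let $F$ be a subfield of $\R$. Let $x$ be a component on a set $H$ of items whose free parameters are algebraically independent over $F$. If $W\subseteq V_H$ is spanned by tables with entries in $F$, then
\[
\dim\big(W\cap O_r(x)\big)\le\frac{\dim W}{N_H}\,\dim O_r(x).
\]
\end{lemma}

\begin{proof}
Formula \eqref{eq:osc} defines $O_r(z)$ for any nonzero vectors $z_B$ on the domains of $x$. This space is unchanged by rescaling the $z_B$, and its dimension $o$ does not depend on them.

Let $G$ be the finite group of maps $\bigotimes_{j\in H}g_j$, where each $g_j$ is a signed permutation matrix. It acts orthogonally, and $gO_r(x)=O_r(gx)$. Write $\Pi_E$ for the orthogonal projection onto $E$. The average of $\Pi_{O_r(gx)}$ over $G$ commutes with $G$. The sign changes force it to be diagonal, and the permutations force its diagonal to be constant. Its trace is $o$, so it is $o/N_H$ times the identity. Hence some $g\in G$ satisfies
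\[
\dim\big(W\cap O_r(gx)\big)\le\operatorname{tr}\big(\Pi_W\Pi_{O_r(gx)}\big)\le o\dim W/N_H .
\]

Now $\dim(W+O_r(z))$ is the rank of a matrix whose entries are polynomials over $F$ in the entries of the $z_B$. Let $u$ be its rank at $z=gx$. The rank is at least $u$ nearby, and so it is at least $u$ at some point where every $z_B$ has nonzero sum. After rescaling, every $z_B$ has sum one. Thus some minor of order $u$ is a nonzero polynomial over $F$ in the free parameters. It does not vanish at $x$, which gives $\dim(W\cap O_r(x))\le\dim(W\cap O_r(gx))$.
\end{proof}

\subsection{Separating Components}

A linear functional $\varphi$ on $V_A$ induces a contraction $V\to V_{A^c}$, which we also call $\varphi$. We show that a bounded number of items suffices to separate one component from a bounded number of others. The statement is in the spirit of rank concentration \citep{ASS}.

\begin{lemma}\label{lem:separate}
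For every $s$ there is $b=b(s,m)$ with the following property. Suppose that a component $x$ is outside the span of a set $Y$ of at most $s$ components. Then there are a union $A$ of domains of $x$ with $|A|\le b$, and a functional $\varphi$ on $V_A$, such that $\varphi(x_A)=1$ and the contraction $\varphi(y)$ is zero for all $y\in Y$.
\end{lemma}

\begin{proof}
Call a domain $B$ of $y\in Y$ \emph{shared} if $x\in y_B\otimes V_{B^c}$, and \emph{foreign} otherwise. The \emph{hull} of $B$ is the union of the domains of $x$ that meet $B$. It has at most $m^2$ items.

Start with $A_0=\emptyset$ and with every $y\in Y$ unmarked. While some unmarked $y$ has at most $|A_0|+sm^2$ foreign domains, mark it and add the hulls of all its foreign domains to $A_0$. There are at most $s$ steps, so the final size of $A_0$ is bounded in terms of $s$ and $m$.

\subheader{Marked components} Let $y$ be marked, and let $G\subseteq A_0$ be the union of its foreign domains. Under $x$, each shared domain $B$ has distribution $y_B$ and is independent of all other items. Therefore $y=y_G\otimes x_{G^c}$. Since $A_0$ is a union of domains of $x$, it follows that $y=y_{A_0}\otimes x_{A_0^c}$. As $x=x_{A_0}\otimes x_{A_0^c}$ is outside $\spn Y$, the table $x_{A_0}$ is outside the span of the marked $y_{A_0}$. Choose a functional $\varphi_0$ on $V_{A_0}$ that equals $1$ at $x_{A_0}$ and vanishes on all of them.

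\subheader{Unmarked components} Each unmarked $y$ has more than $|A_0|+sm^2$ foreign domains, and these are disjoint. Taking the unmarked $y$ in turn, we can therefore choose a foreign domain $B_y$ that avoids $A_0$ and the hulls of the earlier choices. Those sets are unions of domains of $x$, so the hull $H_y$ of $B_y$ avoids them too. Since $B_y$ is foreign, $x_{H_y}$ is outside the subspace $y_{B_y}\otimes V_{H_y\setminus B_y}$. Choose a functional $\varphi_y$ on $V_{H_y}$ that equals $1$ at $x_{H_y}$ and vanishes on this subspace. It contracts $y$ to zero.

\medskip
Take $A=A_0\cup\bigcup_yH_y$ and $\varphi=\varphi_0\otimes\bigotimes_y\varphi_y$, where $y$ ranges over the unmarked components.
\end{proof}

\subsection{Grouping the Competing Classes}

Let $\cB$ be a family of subsets of a finite set. Let $T$ be a random subset containing each element independently with probability $p$, and write $\mu_p(\cB)=\Pr(T\in\cB)$. The total influence $I_p(\cB)$ is the expected number of elements $h$ for which exactly one of $T\cup\{h\}$ and $T\setminus\{h\}$ lies in $\cB$. The family is \emph{increasing} if it is closed under taking supersets. We use two published results.
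\begin{itemize}
\item The Margulis--Russo formula \citep[Section~8.4]{OD}. If $\cB$ is increasing, then $\frac{d}{dp}\mu_p(\cB)=I_p(\cB)$.
\item The junta theorem (\citealp{Friedgut}; \citealp[Section~10.3]{OD}). Given $0<p_0\le p_1<1$ and $I,\delta>0$, there is an integer $s$, independent of the ground set, with the following property. If $p\in[p_0,p_1]$ and $I_p(\cB)\le I$, then there are a set $S$ with $|S|\le s$ and a family $\cG$ with $\mu_p(\cB\,\triangle\,\cG)\le\delta$, such that membership of $T$ in $\cG$ depends only on $T\cap S$.
\end{itemize}

\begin{lemma}\label{lem:group}
Let $k\ge2$ be an integer, $1/k<p_1<1$ and $\zeta>0$. There is $s=s(k,p_1,\zeta)$ with the following property. If $\cB$ is increasing and $\mu_{p_1}(\cB)\le1-\zeta$, then the ground set is a disjoint union $S\sqcup T_1\sqcup\dots\sqcup T_k$ with $|S|\le s$ and $T_1,\dots,T_k\notin\cB$. Empty parts are permitted.
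\end{lemma}

\begin{proof}
By the mean value theorem, some $p\in(1/k,p_1)$ has $I_p(\cB)\le(p_1-1/k)^{-1}$. Apply the junta theorem with $\delta=\zeta/(k+2)$ to obtain $S$ and $\cG$. Since $\mu_p(\cB)\le1-\zeta$, we have $\Pr(T\notin\cG)\ge\zeta-\delta$. Hence
\[
\Pr(T\in\cB\mid T\notin\cG)\le\frac{\delta}{\zeta-\delta}=\frac1{k+1}.
\]
The conditioning event depends only on $T\cap S$, so the same bound holds conditionally on some value of $T\cap S$. Because $\cB$ is increasing, the bound persists when that value is replaced by $\emptyset$ and $p$ is lowered to $1/k$. Now assign the elements outside $S$ independently and uniformly to $T_1,\dots,T_k$. The probability that some $T_l$ lies in $\cB$ is at most $k/(k+1)<1$.
\end{proof}

\subsection{Recovering One Class}\label{app:key}

\begin{proposition}\label{prop:key}
Let $k=\lfloor\lambda\rfloor+1$. There is $\eta=\eta(R,\lambda)>0$ with the following property. Let $x_1,\dots,x_n$ and $y_1,\dots,y_{n'}$ be components with partitions in one $(R,\lambda)$-bounded collection, where $1\le n\le\eta N/J^k$ and $0\le n'\le n$. Suppose that the family $x_1,\dots,x_n$ is generic and that
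\begin{equation}\label{eq:relation}
\sum_{c=1}^n\alpha_cx_c=\sum_{h=1}^{n'}\beta_hy_h
\end{equation}
with real coefficients and all $\alpha_c\ne0$. Then some $x_c$ lies in $\spn(y_1,\dots,y_{n'})$.
\end{proposition}

\begin{proof}
We first choose the constants, all of which depend only on $R$ and $\lambda$. Fix $p_1\in(1/k,1/\lambda)$ and put $\varepsilon=1-\sqrt{\lambda p_1}$. Take $s=s(k,p_1,\varepsilon/2)$ from Lemma~\ref{lem:group} and $b=b(s,m)$ from Lemma~\ref{lem:separate}. Put
\[
\gamma=\frac13\Big(\frac{\varepsilon}{2R(k+1)}\Big)^{k+1},\qquad
K=\frac{2(s+1)R^{2k+1}}{\gamma},\qquad
a=b+\frac{2mK}{\varepsilon}.
\]
Write $M=\lceil\varepsilon J/(2R(k+1))\rceil$, so that $M^{k+1}\ge3\gamma J^{k+1}$. Choose $J_{\min}$ such that every $J\ge J_{\min}$ satisfies
\begin{equation}\label{eq:large}
(k+1)M\le\varepsilon J/R-a,\qquad R^k+saR^{k+1}\le\gamma J .
\end{equation}
Finally let
\[
\eta=\min\Big\{\frac{\gamma}{KR^{2a+k+1}},\ R^{-J_{\min}}\Big\}.
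\]
The hypothesis gives $1\le\eta N\le\eta R^J$, so $J\ge J_{\min}$.

Suppose for a contradiction that no $x_c$ lies in the span of the $y_h$.

\subheader{Step 1: choosing the derivations} For $T\subseteq\{1,\dots,n'\}$ put $U_T=\sum_{h\in T}U(y_h)$. Define the increasing families
\[
\cB_c=\big\{T:\ \dim(U(x_c)\cap U_T)>(1-\varepsilon)e(x_c)\big\}.
\]
Let $e=\min_ce(x_c)$. The sum of the spaces $U(x_c)$ is direct, so
\[
\sum_c\dim(U(x_c)\cap U_T)\le\dim U_T\le\lambda e|T| .
\]
Each $T$ therefore lies in at most $\lambda|T|/(1-\varepsilon)$ of the families $\cB_c$. Taking expectations gives
\[
\sum_c\mu_{p_1}(\cB_c)\le\frac{\lambda p_1n}{1-\varepsilon}=(1-\varepsilon)n .
\]
It follows that at least $\varepsilon n/2$ indices $c$ satisfy $\mu_{p_1}(\cB_c)\le1-\varepsilon/2$. Call these indices \emph{good}.

For good $c$, Lemma~\ref{lem:group} splits $\{1,\dots,n'\}$ into a set $S_c$ of size at most $s$ and sets $T_{c1},\dots,T_{ck}\notin\cB_c$. For $1\le l\le k$, let $\cD_{cl}$ be the space of derivations that fix $y_h$ for all $h\in T_{cl}$. Let $\cD_{c0}$ be the space of derivations that fix $x_{c'}$ for all $c'\ne c$. If $(t_i)$ are the free parameters of $x_c$, then
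\begin{equation}\label{eq:directions}
\dim\big\{(\partial t_i)_i:\ \partial\in\cD_{cl}\big\}\ \ge\ \varepsilon J\qquad(0\le l\le k).
\end{equation}
Indeed, the $dt_i$ form a basis of $U(x_c)$. So the dimension is $e(x_c)$ for $l=0$, and it is $e(x_c)-\dim(U(x_c)\cap U_{T_{cl}})\ge\varepsilon e(x_c)$ for $l\ge1$.

\subheader{Step 2: an upper bound} For good $c$ define
\[
L_c=\spn\Big\{\partial_0\cdots\partial_k\Big(\alpha_cx_c-\sum_{h\in S_c}\beta_hy_h\Big):\ \partial_l\in\cD_{cl}\text{ for }0\le l\le k\Big\}.
\]
Lemma~\ref{lem:leibniz} gives
\begin{equation}\label{eq:local}
L_c\subseteq O_{k+1}(x_c)+\sum_{h\in S_c}O_{k+1}(y_h).
\end{equation}
By \eqref{eq:relation}, the table being differentiated also equals $\sum_{h\notin S_c}\beta_hy_h-\sum_{c'\ne c}\alpha_{c'}x_{c'}$. Every component in this expression is fixed by one of the $\partial_l$. By Lemma~\ref{lem:leibniz}, all the spaces $L_c$ therefore lie in the single space $\sum_{c'}O_k(x_{c'})+\sum_hO_k(y_h)$. Hence \eqref{eq:oscdim} yields
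\begin{equation}\label{eq:upper}
\dim\sum_{c\text{ good}}L_c\le2nR^kJ^k .
\end{equation}

\subheader{Step 3: a lower bound} Put $\tau=\lfloor2R^kn/(\gamma J)\rfloor+1$.

\subheader{Claim} Let $\cZ$ be a set of at most $(\tau-1)(s+1)$ of the components in \eqref{eq:relation}, and let $W=\sum_{z\in\cZ}O_{k+1}(z)$. Then some good $c$ satisfies $\dim\big((L_c+W)/W\big)\ge\gamma J^{k+1}$.

\medskip
Assume the claim. Starting from $\cZ=\emptyset$, apply it $\tau$ times, each time adding to $\cZ$ the chosen $x_c$ and the $y_h$ with $h\in S_c$. By \eqref{eq:local}, the space $W$ always contains the spaces $L_c$ chosen earlier. Each choice therefore increases the dimension of their sum by at least $\gamma J^{k+1}$. The total is at least $\tau\gamma J^{k+1}>2nR^kJ^k$, which contradicts \eqref{eq:upper}. It remains to prove the claim.

\subheader{Proof of the claim} We have $|\cZ|\le Kn/(R^{k+1}J)$. Let $F$ be the field generated by the free parameters of the members of $\cZ$, and let $U_\cZ=\sum_{z\in\cZ}U(z)$. Then $W$ is spanned by tables with entries in $F$, and
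\[
\dim U_\cZ\le Kn,\qquad\dim W\le KnJ^k\le K\eta N .
\]
Directness gives $\sum_c\dim(U(x_c)\cap U_\cZ)\le Kn$. So some good $c$ has $\dim(U(x_c)\cap U_\cZ)\le2K/\varepsilon$. Fix this $c$ and write $x=x_c$. After at most $2K/\varepsilon$ suitably chosen free parameters of $x$ are discarded, the rest are algebraically independent over $F$.

Apply Lemma~\ref{lem:separate} to $x$ and $\{y_h:h\in S_c\}$. Enlarge the resulting set $A$ by the domains of $x$ that contain a discarded parameter, and extend $\varphi$ by summing over the patterns of the added items. We now have
\[
|A|\le a,\qquad\varphi(x_A)=1,\qquad\varphi(y_h)=0\quad(h\in S_c),
\]
and the free parameters of $\bar x:=x_{A^c}$ are algebraically independent over $F$. We estimate three subspaces of $V_{A^c}$.

\medskip
(i) Let $\Lambda\subseteq O_{k+1}(\bar x)$ be spanned by the tables $[\ell_0\cdots\ell_k]$ of Lemma~\ref{lem:leibniz}, as each $\partial_l$ ranges over $\cD_{cl}$. We show that
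\begin{equation}\label{eq:i}
\dim\Lambda\ge3\gamma J^{k+1}.
\end{equation}
The domains inside $A$ carry at most $Ra$ free parameters. By \eqref{eq:directions}, each $\ell_l$ therefore ranges over a space of linear forms of dimension at least $\varepsilon J-Ra$. Fix a lexicographic order on monomials. By Gaussian elimination, the forms in this space have at least $\varepsilon J-Ra$ different leading variables. These variables come from at least $\varepsilon J/R-a\ge(k+1)M$ domains.

We can thus choose $M$ forms for each $l=0,\dots,k$ in turn, so that all $(k+1)M$ leading variables belong to different domains. Take one chosen form for each $l$. The leading monomial of their product is the product of their leading variables. It is admissible, so it is still the leading monomial of $[\ell_0\cdots\ell_k]$. Different selections give different leading monomials. Hence $\dim\Lambda\ge M^{k+1}$, which proves \eqref{eq:i}.

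\medskip
(ii) Let $E=O_k(\bar x)+\sum_{h\in S_c}\varphi\big(O_{k+1}(y_h)\big)$. We show that
\begin{equation}\label{eq:ii}
\dim E\le\gamma J^{k+1}.
\end{equation}
Fix $h\in S_c$, and let $A^+$ be the union of the domains of $y_h$ that meet $A$. The table $y_h$ is the product of its marginal on $A^+$ and a nonzero table on the other items. So $\varphi$ contracts that marginal to zero. Consequently $\varphi$ annihilates every summand of $O_{k+1}(y_h)$ in \eqref{eq:osc} for which no member of $\mathcal A$ meets $A$. Each remaining $\mathcal A$ can be listed, with repetitions allowed, as one domain that meets $A$ followed by $k$ arbitrary domains. There are at most $aJ^k$ such lists, and each summand has dimension at most $R^{k+1}$. Thus $\dim E\le(R^k+saR^{k+1})J^k$, and \eqref{eq:large} gives \eqref{eq:ii}.

\medskip
(iii) Let $\overline W$ be spanned by the slices of the tables in $W$ obtained by fixing a pattern on $A$. It contains $\varphi(W)$, it is spanned by tables with entries in $F$, and $\dim\overline W\le N_A\dim W$. Since $N_{A^c}=N/N_A$, Lemma~\ref{lem:overlap} and the choice of $\eta$ give
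\begin{equation}\label{eq:iii}
\dim(\Lambda\cap\overline W)\le\dim\big(O_{k+1}(\bar x)\cap\overline W\big)\le R^{2a}K\eta\,(RJ)^{k+1}\le\gamma J^{k+1}.
\end{equation}

\medskip
By Lemma~\ref{lem:leibniz}, $\varphi$ sends the generator of $L_c$ given by $\partial_0,\dots,\partial_k$ into $\alpha_c[\ell_0\cdots\ell_k]+E$. As $\alpha_c\ne0$, we obtain $\varphi(L_c)+E=\Lambda+E$. So $\varphi$ induces a surjection from $(L_c+W)/W$ onto $(\Lambda+\overline W+E)/(\overline W+E)$. By \eqref{eq:i}--\eqref{eq:iii}, the latter space has dimension at least
\[
\dim\Lambda-\dim(\Lambda\cap\overline W)-\dim E\ \ge\ \gamma J^{k+1}.
\]
This proves the claim and the proposition.
\end{proof}

\subsection{Identifiability}

\begin{lemma}\label{lem:exchange}
Under the hypotheses of Proposition~\ref{prop:key}, $n'=n$ and the tables $y_1,\dots,y_n$ are a permutation of $x_1,\dots,x_n$.
\end{lemma}

\begin{proof}
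Proposition~\ref{prop:key} applies to every nonempty subfamily of the $x_c$. For $n'=0$ its conclusion is impossible. Hence that case does not occur, and the $x_c$ are linearly independent. We use induction on $n'\ge1$.

If $n'=1$, then some $x_c$ is a multiple of $y_1$. Both tables sum to one, so they are equal. Linear independence then forces $n=1$.

Let $n'\ge2$. After reordering, Proposition~\ref{prop:key} gives $x_1=\sum_h\nu_hy_h$ with $\nu_1\ne0$. Eliminating $y_1$ from \eqref{eq:relation}, we find
\[
(\alpha_1-\beta_1/\nu_1)\,x_1+\sum_{c=2}^n\alpha_cx_c\ \in\ \spn(y_2,\dots,y_{n'}).
\]
The left side has at least $n-1\ge n'-1$ nonzero coefficients. By induction it has exactly $n'-1$. Therefore $n'=n$, the coefficient of $x_1$ is zero, and $y_2,\dots,y_n$ are a permutation of $x_2,\dots,x_n$. Now $y_1$ is a linear combination of the $x_c$ in which $x_1$ has the nonzero coefficient $1/\nu_1$. The case $n'=1$ gives $y_1=x_1$.
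\end{proof}

\begin{lemma}\label{lem:partition}
A probability table has at most one factorization into Kronecker inseparable domains.
\end{lemma}

\begin{proof}
Suppose that $x$ has such factorizations over $\sigma$ and $\sigma'$. For $B\in\sigma$, taking marginals gives $x_B=\bigotimes_{B'\in\sigma'}x_{B\cap B'}$. By inseparability, $B$ lies inside one member of $\sigma'$. By symmetry $\sigma=\sigma'$, and the factors are the marginals of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ from Proposition~\ref{prop:key}. Equality of the two distributions is a relation \eqref{eq:relation} with $n=C$ and $n'=C'$. By Lemma~\ref{lem:exchange}, $C'=C$ and the class tables agree after relabeling. These tables are linearly independent, as shown in the proof of that lemma, so the class proportions agree. By Lemma~\ref{lem:partition}, so do the domains and their probabilities. For each structure, the components are generic for almost every $\theta$. This proves generic identifiability.

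For the converse, fix a structure. Its positive, Kronecker inseparable parameters form a nonempty open set of dimension at least $C(J+1)-1$. Formula \eqref{eq:model} maps this set polynomially into an affine space of dimension $N-1$. Suppose that $C(J+1)>N$. On the nonempty open set where the Jacobian attains its largest rank, the constant rank theorem shows that every fiber is infinite. A parameter has only finitely many relabelings, so no parameter in this open set has a unique distribution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:items}]
The ratio $(q^t-1)/t$ increases with $t$, so $(q-1)J\le e(\sigma)\le(q^m-1)J/m$ for every allowed partition. Thus Theorem~\ref{thm:main} applies with $R=q^m$ and $\lambda=(q^m-1)/(m(q-1))$. Let $J=\lceil\log_qC+k\log_q\log_qC+\log_q(2^k/\eta)\rceil$. For large $C$ we have $J\le2\log_qC$, and then \eqref{eq:main} holds. In the other direction, $q^J\ge C(J+1)$ gives first $J\ge\log_qC$ and then $q^J\ge C\log_qC$.
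\end{proof}

The last proof uses the theorem of \citet{Kruskal}. The Kruskal rank of a list of vectors is the largest $r$ such that any $r$ of them are linearly independent. If a three-way array is a sum of $C$ rank-one terms whose three lists of factors have Kruskal ranks summing to at least $2C+2$, then every expression of it as a sum of $C$ rank-one terms has the same terms up to order.

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Let the free parameters of $\omega$, now including $C-1$ of the class proportions, be algebraically independent over $\Q$. If the entries of a matrix are polynomials over $\Q$ in these parameters, its rank at $\omega$ is at least its rank at any other values of them. Let $\omega'$ be an allowed parameter with the same table $P$, and let $J_0,J_1,J_2$ be the tripartition for $\omega'$.

Suppose that this tripartition cuts a domain of some class of $\omega$. After exchanging $J_0$ and $J_1$ if necessary, the domain contains items $j\in J_0$ and $j'\notin J_0$. View $P$ as a matrix whose rows are the patterns on $J_0$. It has at least $C+1$ rows and at least $C+1$ columns, and $\omega'$ shows that its rank is at most $C$. Now specialize the parameters of $\omega$, keeping the proportions positive. Make the class in question uniform on two cells, the all-zero response and the response with ones exactly at $j$ and $j'$. Make the other classes point masses, chosen so that all $C+1$ cells lie in distinct rows and distinct columns. The specialized matrix has rank $C+1$, a contradiction.

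Hence the classes of both $\omega$ and $\omega'$ factor over $J_0,J_1,J_2$. Specializing to point masses again shows that the class marginals of $\omega$ on $J_0$ are linearly independent, that the same holds on $J_1$, and that any two of the marginals on $J_2$ are linearly independent. The Kruskal ranks thus sum to at least $2C+2$, so the two mixtures have the same terms. Their total masses give the class proportions, and Lemma~\ref{lem:partition} gives the domains and their probabilities.
\end{proof}

\end{document}
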